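# Score Equivalence, Conditional Entropy and the Data Requirement of the Cooper-Herskovits Score

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how large a data set must be, in the worst case, before the Cooper-Herskovits (CH) score selects the same Bayesian network as conditional entropy with the MDL penalty, when no ordering of the attributes is given. Consider $n$ binary attributes with at most $k\ge2$ parents each, conditional probabilities at least $\gamma\le 1/4$, and dependences of strength at least $\gamma^4/(10n)$. For large $n$ the required size is $(1/\gamma)^{\Theta((n-k)2^k)}$. This is exponential in $n$ for two parents and doubly exponential with no parent limit. Penalized entropy recovers the true equivalence class from a data set polynomial in $1/\gamma$ and the number of parameters.

The cause is the lack of score equivalence, and we show that this is a general law. Fix a parent limit $k\ge 2$ and a bound on the domain sizes, and take any decomposable score that equals penalized entropy up to a smooth term of constant order. On networks with probabilities and dependences bounded away from zero, the score needs only polynomially many tuples if and only if it is asymptotically score equivalent up to terms at parentless nodes. Otherwise it needs exponentially many, even on networks of bounded degree.

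## 1. Introduction

Learning a Bayesian network from data is usually posed as the maximization of a score. A *Bayesian network structure* is a directed acyclic graph $G$ on a set $V$ of $n$ attributes. A *network* is a pair $(G,P)$, where the distribution $P$ is the product of the distributions of the attributes conditioned on their parents. A *v-structure* is a pattern $u\to c\leftarrow w$ whose ends $u,w$ are not adjacent. Two structures represent the same distributions exactly when they have the same skeleton and the same v-structures (Verma and Pearl 1990). They are then called *equivalent*, written $G\sim G'$. A score that is constant on equivalence classes is *score equivalent*.

One family of scores is Bayesian. The CH score, also called K2, puts a uniform prior on every conditional distribution (Cooper and Herskovits 1992). It is not score equivalent. (Heckerman, Geiger, and Chickering 1995) adopted likelihood equivalence as an assumption and derived the BDe scores, among them BDeu. A second family uses conditional entropy with a description length penalty (Lam and Bacchus 1994; Suzuki 1999). For a fixed positive network the two families differ by a bounded amount, and both are consistent (Chickering 2002). Consistency therefore gives no reason to prefer an equivalent score.

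(Baraty and Simovici) proposed to substitute conditional entropy for the CH score, and asked how large the data set must be for this to be safe. For a given ordering of the attributes they bounded the relative difference between the *values* of the two scores. Such a bound does not decide whether the scores select the same structure.

The known finite-sample results point to moderate sizes. (Höffgen 1993) and (Friedman and Yakhini 1996) bound the size at which entropy-based learning approximates the distribution. (Zuk, Margel, and Domany 2006) compare the true structure with individual competitors under MDL. (Brenner and Sontag 2013) exclude false edges with polynomially many tuples by adding new terms to MDL. We know of no earlier result that ties the required size to score equivalence.

We answer the question of Baraty and Simovici for the selected structure, when the ordering is unknown. The networks considered have conditional probabilities at least $\gamma$ and dependences at least $\Delta$, in the sense of Definition 1.

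- Penalized entropy recovers the equivalence class from a data set polynomial in $n$, $1/\Delta$ and the number of parameters (Theorem 4).
- For binary attributes, parent limit $k\ge2$, $\gamma\le1/4$ and $\Delta=\gamma^4/(10n)$, the CH score needs $(1/\gamma)^{\Theta((n-k)2^k)}$ tuples in the worst case (Theorem 8).
- For fixed $k\ge 2$ and bounded domains, every score of BIC type (Definition 9) has either a polynomial or an exponential requirement. It is polynomial exactly when the score is asymptotically equivalent up to terms at parentless nodes (Theorem 12). Among symmetric Dirichlet scores on binary attributes, this singles out the BDeu prior at all nodes that have parents (Corollary 13).

The lower bounds rest on one observation. A single v-structure can force the direction of every edge in a large network. Destroying it costs one parameter, that is, $\frac12\ln N$ for $N$ tuples. A score that is not equivalent has local preferences for directions, and they do not shrink as $N$ grows. When they add up, they outweigh the penalty until $N$ is exponential in their sum.

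Section 2 treats conditional entropy. Section 3 determines the size needed by the CH score, and Section 4 proves the general dichotomy. Section 5 gives numerical values, and the last section concludes.

## 2. Conditional Entropy and Equivalence Classes of Structures

Attribute $i$ has $v_i\ge2$ values, and $q(S)=\prod_{i\in S}v_i$. We write $\mathsf{Par}_G(i)$ for the parents of $i$, and $\mathsf{Fam}_G(i)=\mathsf{Par}_G(i)\cup\{i\}$. A *root* is a node without parents. For a set function $f$ define
$$f[G]=\sum_{i\in V}\big(f(\mathsf{Fam}_G(i))-f(\mathsf{Par}_G(i))\big).$$
The number of parameters of $G$ is $\dim G=q[G]$.

The data set consists of $N$ independent tuples drawn from $P$, with frequencies $\hat P$. Let $\mathcal H(i\mid S)$ be the conditional entropy of $i$ given $S$ under $\hat P$, in nats. A complete structure always minimizes total conditional entropy, so a penalty is needed. We use the standard one:
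$$\mathsf{ENT}(G)=-N\sum_i\mathcal H(i\mid \mathsf{Par}_G(i))-\tfrac12\dim G\cdot\ln N .$$

The dependence of $u$ and $w$ given $S$ is measured by
$$\mathrm{dep}(u,w\mid S)=\sum_{x_u,x_w,x_S}\big|P(x_u,x_w,x_S)-P(x_u,x_S)P(x_w\mid x_S)\big|.$$

**Definition 1** The class $\mathcal N(n,k,v,\gamma,\Delta)$ consists of the networks $(G,P)$ on $n$ attributes, each with at most $v$ values and at most $k$ parents, such that $P$ is positive and:

1. $P(x_i\mid x_{V\setminus\{i\}})\ge\gamma$ for all $i$ and $x$;
2. $\mathrm{dep}(u,w\mid S)\ge\Delta$ whenever $S\subseteq V\setminus\{u,w\}$ and either $u,w$ are adjacent or $S$ contains a common child of $u$ and $w$. □

The first condition gives $P(x_S\mid x_{S'})\ge\gamma^{|S|}$ for disjoint $S,S'$. The second is a discrete version of part of the restricted strong faithfulness condition of (Uhler et al. 2013).

**Definition 2** The *substitution size* $N_s=N_s(n,k,v,\gamma,\Delta)$ of a score $s$ is the least integer with the following property. For every $N\ge N_s$ and every network in the class, with probability at least $0.9$, every maximizer of $s$ is a maximizer of $\mathsf{ENT}$. Both maxima are taken over the structures with at most $k$ parents per node. □

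We use the characteristic imset of (Studený, Hemmecke, and Lindner 2010), viewed as a family of sets:
$$\mathcal C(G)=\{T: i\in T\subseteq\mathsf{Fam}_G(i)\text{ for some } i\}.$$
The node $i$, called the *sink* of $T$, is unique, since it is the last element of $T$ in any topological order. They show that $G\sim F$ if and only if $\mathcal C(G)=\mathcal C(F)$, and that the members of size 2 and 3 determine $\mathcal C(G)$. In particular, equivalent structures have the same maximum number of parents.

Let $\mu_f$ be the Möbius transform of $f$, so that $f(S)=\sum_{T\subseteq S}\mu_f(T)$. Then
$$f[G]=\sum_{T\in\mathcal C(G)}\mu_f(T),\tag{1}$$
so $f[\cdot]$ is score equivalent. The transform of $q$ is the weight $\omega(T)=\prod_{i\in T}(v_i-1)\ge1$. Let $\mathrm{dist}(G,F)$ be the total weight of the symmetric difference of $\mathcal C(G)$ and $\mathcal C(F)$.

**Lemma 3** *If $|f(S)|\le Kq(S)$ for every subset $S$ of a family of $G$ or $F$, then $|f[F]-f[G]|\le27K\,\mathrm{dist}(G,F)$.*

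*Proof.* Fix a topological order of $G$. Label each $T\in\mathcal C(F)\setminus\mathcal C(G)$ by the triple $(u,g,w)$, where $u$ is its sink in $F$, $g$ is its last element, and $w$ is the first element of the nonempty set $T\setminus\mathsf{Fam}_G(g)$. The sets with a given label are exactly those with $A\subseteq T\subseteq B$, where $A=\{u,g,w\}$ and
$$B=\{i\in\mathsf{Fam}_F(u):\ i\le g,\text{ and } i\in\mathsf{Fam}_G(g)\text{ or } i\ge w\}.$$
By Möbius inversion,
$$\sum_{A\subseteq T\subseteq B}\mu_f(T)=\sum_{A'\subseteq A}(-1)^{|A\setminus A'|}f\big((B\setminus A)\cup A'\big).$$
This is at most $Kq(B\setminus A)\prod_{i\in A}(v_i+1)$ in absolute value. The total weight of these sets is $q(B\setminus A)\prod_{i\in A}(v_i-1)$. Since $|A|\le3$, the ratio is at most $27K$. Sum over the labels, exchange the roles of $F$ and $G$, and apply (1). □

Throughout, $\Lambda=\ln(100n)$ and $Z(S)=N\cdot\mathrm{KL}(\hat P_S\|P_S)$.

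**Theorem 4** *Let $(G,P)\in\mathcal N(n,k,v,\gamma,\Delta)$. For every $N$ there is an event $\mathcal E$ of probability at least $0.98$ on which $Z(S)\le2\Lambda q(S)$ for all $S$. If, in addition,*
$$N\ge(100n)^{248}\quad\text{and}\quad N/\ln N\ge64\dim G/\Delta^2,\tag{2}$$
*then on $\mathcal E$ every structure $F$, with any number of parents, satisfies*
$$\mathsf{ENT}(F)\le\mathsf{ENT}(G)-\tfrac14\,\mathrm{dist}(G,F)\ln N .$$
*Hence the maximizers of $\mathsf{ENT}$ are exactly the structures equivalent to $G$.*

*Proof.* Theorem I.3 of (Agrawal 2020) gives $\mathbb E\,e^{Z(S)/2}\le2^{q(S)-1}$. Since $q(S)\ge2|S|$, Markov's inequality shows that $Z(S)>2\Lambda q(S)$ has probability at most $e^{-|S|\Lambda}$. The sum over nonempty $S$ is at most $e^{0.01}-1$.

Let $P_F=\prod_iP(x_i\mid x_{\mathsf{Par}_F(i)})$, and let $L(F)$ be the sum of $\ln(P_F/P)$ over the tuples. By (1), both depend only on the class of $F$. Directly from the definitions,
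$$\mathsf{ENT}(F)-\mathsf{ENT}(G)=L(F)+Z[F]-Z[G]-\tfrac12(\dim F-\dim G)\ln N.\tag{3}$$
Put $m=\mathrm{dist}(G,F)$ and assume $m\geq 1$. Let $\chi=1$ if $\mathcal C(G)\not\subseteq\mathcal C(F)$, and $\chi=0$ otherwise.

We claim that
$$\|P-P_F\|_1\ge\chi\Delta/4.\tag{4}$$
(The qualitative form of this inclusion property is used for a different score in arXiv:2612.47709.) Take $T\in\mathcal C(G)\setminus\mathcal C(F)$. Let $u$ be its last element in a topological order of $F$, and take $w\in T\setminus\mathsf{Fam}_F(u)$. Put $S=(T\cup\mathsf{Par}_F(u))\setminus\{u,w\}$. The sink of $T$ in $G$ is $u$, $w$, or a common child of both that lies in $S$. So $\mathrm{dep}(u,w\mid S)\ge\Delta$.

Under $Q=P_F$, the attributes $u,w$ are independent given $S$. Pass from $P_{uwS}$ to $Q_{uS}Q_{w|S}$, then to $P_{uS}Q_{w|S}$, and then to $P_{uS}P_{w|S}$. The first two steps each have length at most $\|P-Q\|_1$. The third has length $\|P_SQ_{w|S}-P_{wS}\|_1\le2\|P-Q\|_1$. This proves (4).

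We now apply the square-root argument of (Barron and Cover 1991):
$$\mathbb E\,e^{L(F)/2}=\Big(\sum\sqrt{PP_F}\Big)^N\le e^{-N\|P-P_F\|_1^2/8}\le e^{-\chi N\Delta^2/128}.$$
Thus $L(F)\le8m\Lambda-\chi N\Delta^2/64$, except with probability $e^{-4m\Lambda}$. A class at distance $m$ is determined by at most $m$ sets of size at most 3, so there are at most $n^{3m}$ such classes. The exceptions have total probability below $10^{-7}$. Let $\mathcal E$ be the event that all the bounds on $Z$ and $L$ hold.

On $\mathcal E$, Lemma 3 gives $Z[F]-Z[G]\le54m\Lambda$. Also $\dim F-\dim G\ge m-2\chi\dim G$. So (3) is at most
$$m\big(62\Lambda-\tfrac12\ln N\big)+\chi\big(\dim G\cdot\ln N-N\Delta^2/64\big),$$
and (2) completes the proof. □

We have not tried to optimize the exponent in (2). By Pinsker's inequality, on $\mathcal E$ and for $|S|\le k+1$,
$$\big|\hat P(x_S)/P(x_S)-1\big|\le\rho:=\gamma^{-k-1}\sqrt{\Lambda v^{k+1}/N}.\tag{5}$$

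A structure without v-structures is *perfect*. Its skeleton is chordal, and its family $\mathcal C$ consists of the nonempty cliques. A connected chordal graph has a perfect orientation with any prescribed root (Tarjan and Yannakakis 1984). A positive distribution that is Markov for the graph factorizes according to each such orientation (Lauritzen 1996).

In a perfect structure, every chordless path that starts at a root is directed away from it, since the first backward edge would create a v-structure. In particular, a connected perfect structure has exactly one root. Both lower bounds use the following construction.

**Lemma 5** *Let $\Gamma$ be a connected chordal graph with a vertex $a$, and let $y,z$ be new binary attributes. Let $G$ consist of a perfect orientation of $\Gamma$ with root $a$ and the edges $y\to a\leftarrow z$. Let $F$ consist of any perfect orientation of $\Gamma$ and the edges $a\to y$, $a\to z$, $y\to z$. Then:*

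1. *every $G'\sim G$ induces on $\Gamma$ a perfect orientation with root $a$;*
2. *$\mathcal C(F)=\mathcal C(G)\cup\{\{y,z\}\}$, and $\mathsf{ENT}(F)\ge\mathsf{ENT}(G)-\frac12\ln N$.*

*Proof.* The only v-structure of $G'$ is $y\to a\leftarrow z$, and a further parent of $a$ would create another. This gives the first part. The structure $F$ is perfect, and $\mathcal C(G)$ consists of all its nonempty cliques except $\{y,z\}$. By (1), $\mathsf{ENT}(F)-\mathsf{ENT}(G)+\frac12\ln N$ is $N$ times the empirical mutual information of $y$ and $z$, which is nonnegative. □

## 3. The Size of the Data Set for CH to Entropy Substitution

In this section the attributes take the values $\pm1$, $k\ge2$ and $\gamma\le1/4$. A *cell* of a structure is a node $i$ together with a configuration $j$ of its parents. Let $N_+$ and $N_-$ count the two values of $i$ among the tuples with configuration $j$. With a uniform prior on structures, the logarithm of the CH score is, up to a constant,
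$$\mathsf{CH}(F)=\sum_{\text{cells of }F}\ln\frac{N_+!\,N_-!}{(N_++N_-+1)!}.$$
For a cell put $\theta=P(x_i=1\mid j)$, and define
$$\mathsf{Bias}(F)=\sum_{\text{cells of }F}\ln\frac1{4\theta(1-\theta)},\qquad \Phi(S)=\frac12\sum_{x_S}\ln\frac{\pi}{8P(x_S)},$$
$$\lambda=\ln\frac1{4\gamma(1-\gamma)},\qquad N_1=1152\,n^2\,8^k\gamma^{-2k-2}\Lambda .$$
Every term of $\mathsf{Bias}$ lies in $[0,\lambda]$. We also have $\lambda\ge\ln\frac43$ and $\frac15\ln\frac1\gamma\le\lambda\le\ln\frac1\gamma$.

The next lemma rearranges the usual Stirling expansion so that $\mathsf{Bias}$ is the only term that is not score equivalent.

**Lemma 6** *Let $(G,P)\in\mathcal N(n,k,2,\gamma,\Delta)$ and $N\ge N_1$. On $\mathcal E$, every $F$ with at most $k$ parents per node satisfies*
$$\big|\mathsf{CH}(F)-\mathsf{ENT}(F)-\Phi[F]+\mathsf{Bias}(F)\big|\le\tfrac14 .$$

*Proof.* In (5) we have $\rho\le1/(24n2^k)$. Write $N_j=N_++N_-$. By Stirling's formula, a cell contributes
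$$N_+\ln\frac{N_+}{N_j}+N_-\ln\frac{N_-}{N_j}-\frac12\ln N+\frac12\ln\frac{2\pi\hat P(j,+)\hat P(j,-)}{\hat P(j)^3},$$
with an error of at most $1/\min(N_+,N_-)\le\rho$. The first three terms add up to $\mathsf{ENT}(F)$. Replacing $\hat P$ by $P$ changes the last term by at most $5\rho$ and turns it into
$$\frac12\ln\frac{\pi P(j)}{8P(j,+)P(j,-)}+\ln\big(4\theta(1-\theta)\big).$$
These terms add up to $\Phi[F]-\mathsf{Bias}(F)$. There are at most $n2^k$ cells, so the total error is at most $6\rho n2^k\le\frac14$. □

**Theorem 7** *Let $n\ge k+5$, $r=\lfloor(n-k-1)/2\rfloor$ and $R=(r-1)2^{k-1}$. There are a network $(G,P)\in\mathcal N(n,k,2,\gamma,\gamma^4/(10n))$ and a structure $F\not\sim G$ with at most $k$ parents per node such that, whenever*
$$N_1\le N\le e^{R\lambda},$$
*on $\mathcal E$ we have $\mathsf{CH}(F)>\mathsf{CH}(G')$ for every $G'\sim G$.*

*Proof.* **The network.** Take a set $W$ of $k-2$ attributes, and further attributes $a_0,\dots,a_r$ and $\bar a_1,\dots,\bar a_r$. For $t\geq 1$ we call $a_t$ and $\bar a_t$ *twins*. Let $\Gamma$ be the union of the cliques $W\cup\{a_{t-1},a_t,\bar a_t\}$ for $1\le t\le r$. Put $\kappa=1/100$ and $h_0=\frac12\ln\frac{1-\gamma}\gamma$, and let
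$$Q(x)\propto\exp\Big(\sum_{uw\in\Gamma}J_{uw}x_ux_w\Big),$$
where $J_{uw}=h_0-\kappa$ for twins and $J_{uw}=\kappa/n$ for all other edges. Add two attributes $y,z$ and set
$$P(x)=Q(x)\cdot\tfrac14\big(1+\kappa x_{a_0}(x_y+x_z)\big).$$
If one attribute is left over, make it isolated and uniform.

Define $G$ and $F$ as in Lemma 5 with $a=a_0$, orienting $\Gamma$ by the orders
$$G:\ a_0,W,a_1,\bar a_1,\dots,a_r,\bar a_r;\qquad F:\ a_r,\bar a_r,W,a_{r-1},\bar a_{r-1},\dots,a_1,\bar a_1,a_0 .$$
Both orientations are perfect and have at most $k$ parents per node. By symmetry $a_0$ is uniform under $Q$. Hence $y,z$ are independent and uniform, and $P$ factorizes according to $G$.

**Conditional probabilities.** Say that a conditional distribution has *field* $h$ if it gives $x=\pm1$ a probability proportional to $e^{hx}$.

- Given all other attributes, a twin has a field with the sign of its partner, and $h_0-2\kappa\le|h|\le h_0$.
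- Given all other attributes except its partner, a twin has weights $e^{h_1x}\cosh((h_0-\kappa)x+h_2)$ with $|h_1|,|h_2|\le\kappa$. So $|h|\le2\kappa$.
- Given all other attributes, an attribute that is not a twin has $|h|\le4\kappa$.

This proves condition 1 of Definition 1. Conditioning on fewer attributes averages these probabilities. So the first bound holds whenever the partner is among the conditioning attributes, and $|h|\le4\kappa$ holds in every other case.

**Dependences.** For $\pm1$ attributes, $\mathrm{dep}(u,w\mid S)$ is the mean of $|\mathrm{Cov}(x_u,x_w\mid x_S)|$. A $2\times2$ table with entries at least $\gamma^2$ and odds ratio $e^{4J}\geq 1$ has covariance
$$4p_{+-}p_{-+}(e^{4J}-1)\ge16\gamma^4J.\tag{6}$$

Let $uw$ be an edge of $\Gamma$. Given $x_S$, the remaining attributes of $\Gamma$ form a ferromagnetic Ising model with external fields. Let $\xi$ denote those attributes other than $u,w$. In this model,
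$$\mathrm{Cov}(x_u,x_w)=\mathbb E\,\mathrm{Cov}(x_u,x_w\mid\xi)+\mathrm{Cov}\big(\mathbb E[x_u\mid\xi],\mathbb E[x_w\mid\xi]\big).$$
Both conditional means increase with $\xi$. Increasing functions are nonnegatively correlated in such a model (Fortuin, Kasteleyn, and Ginibre 1971), so the second term is nonnegative. By (6), the first is at least $16\gamma^4\kappa/n$.

Given $x_S$, the table of $(y,a_0)$ is proportional to $g(x_{a_0})(1+\kappa x_{a_0}(x_y+\zeta))$ for some positive $g$ and some $\zeta\in\{0,\pm1\}$. Its odds ratio is at least $e^{4\kappa}$, so (6) applies. The pair $(z,a_0)$ is symmetric.

The only nonadjacent pair with a common child is $y,z$. When $a_0\in S$, its conditional covariance is $-\kappa^2$. In every case $\mathrm{dep}\ge\gamma^4/(10n)$.

**The scores.** A cell with field $h$ contributes $2\ln\cosh h$ to $\mathsf{Bias}$. Call a cell *strong* if its node is a twin whose partner is among its parents. A strong cell contributes between $\lambda-0.04$ and $\lambda$. Any other cell contributes at most $(4\kappa)^2=0.0016$.

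Let $G'\sim G$, $t\ge2$ and $u\in\{a_t,\bar a_t\}$. The paths $a_0,w,u$ for $w\in W$ and the path $a_0,a_1,\dots,a_{t-1},u$ are chordless. By Lemma 5, all of $W\cup\{a_{t-1}\}$ are parents of $u$ in $G'$. So the later of the two twins has $2^k$ strong cells. The first pair of twins has at least 2 strong cells. Hence
$$\mathsf{Bias}(G')\ge(2R+2)(\lambda-0.04).$$

In $F$, the strong cells are the 2 cells of $\bar a_r$ and the $2^{k-1}$ cells of each other $\bar a_t$. The total number of cells is at most $2^{k+1}+3R+6\le10R$. Hence
$$\mathsf{Bias}(F)\le(R+2)\lambda+0.016R.$$
Since $R\ge2$, we obtain $\mathsf{Bias}(G')-\mathsf{Bias}(F)\ge R(\lambda-0.136)\ge R\lambda/2$.

Finally, $\Phi[F]-\Phi[G']=\mu_\Phi(\{y,z\})=\frac12\ln2\pi$. Lemmas 5 and 6 give
$$\mathsf{CH}(F)-\mathsf{CH}(G')\ge-\tfrac12\ln N+\tfrac12\ln2\pi+\tfrac12R\lambda-\tfrac12>0.\qquad\square$$

The structure $F$ has only one more edge than $G$. So a structure prior that charges $\tau$ nats per edge leaves the conclusion valid for $N_1\le N\le e^{R\lambda-2\tau}$.

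**Theorem 8** *There are absolute constants $c,C,n_0>0$ such that, for $n\ge n_0$, $2\le k\le n-1$, $v=2$, $\gamma\le1/4$ and $\Delta=\gamma^4/(10n)$,*
$$c\,(n-k)2^k\ln\tfrac1\gamma\ \le\ \ln N_{\mathsf{CH}}\ \le\ C\,(n-k)2^k\ln\tfrac1\gamma .$$

*Proof.* Put $X=(n-k)2^k\ln(1/\gamma)$. Every $G$ in the class has $\dim G\le2(n-k)2^k$. Conditions (2) and $N\ge N_1$ hold once $\ln N$ exceeds a quantity of order $\ln n+k\ln(1/\gamma)$. This quantity is $o(X)$ as $n\to\infty$, uniformly in $k$ and $\gamma$, because $(n-k)2^k\ge\max(n,2^k)$.

For the upper bound, note that $|\Phi(S)|\le q(S)\,k\ln(1/\gamma)$ when $|S|\le k+1$. Let $F$ have at most $k$ parents per node and $m=\mathrm{dist}(G,F)\ge1$. On $\mathcal E$, Lemma 3, Theorem 4 and Lemma 6 give
$$\mathsf{CH}(F)-\mathsf{CH}(G)\le m\big(27k\ln\tfrac1\gamma-\tfrac14\ln N\big)+\lambda\dim G+\tfrac12 .$$
This is negative when $\ln N\ge CX$. Then every maximizer of $\mathsf{CH}$ is equivalent to $G$, and so maximizes $\mathsf{ENT}$.

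For the lower bound, apply Theorem 7 with $\min(k,n-5)$ in place of $k$. Then $R\ge(n-k)2^k/32$, so $R\lambda\ge X/160$. Take $N=\lfloor e^{R\lambda}\rfloor$, which satisfies (2) and $N\ge N_1$ for large $n$. On $\mathcal E$, the maximizers of $\mathsf{ENT}$ are equivalent to $G$, and no maximizer of $\mathsf{CH}$ is. □

For fixed $\gamma$ we obtain $N_{\mathsf{CH}}=e^{\Theta(n)}$ when $k=2$, and $N_{\mathsf{CH}}=e^{\Theta(2^n)}$ when $k=n-1$. In these two cases penalized entropy needs at most $n^{O(1)}$ and $2^{O(n)}$ tuples.

## 4. Score Equivalence and Data Sets of Polynomial Size

Fix $k\ge2$ and $v\ge2$. A *table* is a positive distribution on at most $k+1$ attributes, each with at most $v$ values. Functions of tables are assumed not to depend on the names or the order of the attributes, except that one attribute may be marked as the child.

**Definition 9** A score $s(F)=\sum_is(i\mid\mathsf{Par}_F(i))$ is of *BIC type* if, for $|S|\le k$,
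$$s(i\mid S)=-N\mathcal H(i\mid S)-\tfrac12(v_i-1)q(S)\ln N+b(\hat P;i\mid S)+O(N^{-1/2}).$$
Here $b$ is a locally Lipschitz function of the table on $S\cup\{i\}$ with child $i$. The error is uniform over tables whose entries are bounded below by any fixed positive number.

The score is *balanced* if there is a function $f$ of tables such that
$$b(Q;i\mid S)=f(Q_{S\cup\{i\}})-f(Q_S)\quad\text{whenever }1\le|S|\le k.\qquad\square$$

Nothing is required when $S=\emptyset$. By (1), a balanced score is asymptotically score equivalent apart from one term at each root. Our first lemma will show that such terms cannot accumulate.

For two structures $G,F$ at distance $m$, let $U$ be the union of the sets of size 2 or 3 that lie in exactly one of $\mathcal C(G)$ and $\mathcal C(F)$. Then $|U|\le3m$, and:

(A) A node outside $U$ has the same neighbours in $G$ and $F$, and is an end of the same v-structures.

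**Lemma 10** *If $G$ has at most $k$ parents per node, there is $G'\sim G$ whose set of roots differs from that of $F$ in at most $(6k+20)m$ nodes.*

*Proof.* For each root of $G$ build a set $D$ as follows. Start with the root, and repeatedly add any node whose parents in $G$ form a nonempty clique inside the current set. The sets $D$ are disjoint, because each member of $D$ descends from only one root. No edge of $G$ enters $D$, and $G$ is perfect and connected on $D$. We may therefore reorient each $D$ perfectly from any of its nodes without leaving the class of $G$.

Call $D$ *good* if neither its nodes nor their children in $G$ lie in $U$. At most $(k+1)|U|$ of the sets are not good. We claim that no edge of $F$ enters a good set $D$.

Suppose that $w\to u$ in $F$, with $u\in D$ and $w\notin D$. Choose such an edge with $w$ as early as possible in a topological order of $G$. By (A), $u\to w$ in $G$. Let $Y$ be the set of children of $u$ in $G$ that lie outside $D$. Call $c\in Y$ *anchored* if $G$ has a v-structure $p\to c\leftarrow p'$ with $p\in D$.

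Consider the earliest $c\in Y$ from which $w$ can be reached by a directed path of $G$ inside $Y$, possibly of length zero. This node is anchored. Indeed, if all its parents lie in $D$, they do not form a clique, since $c\notin D$. If it has a parent outside $D$, that parent is not adjacent to $u$, for otherwise it would be an earlier such node of $Y$.

Now take a shortest directed path $c_1\to\dots\to c_t=w$ of $G$ inside $Y$ that starts at an anchored node. It is chordless. By (A), the anchoring v-structure $p\to c_1\leftarrow p'$ is also in $F$.

Suppose $t\ge2$. The node $c_2$ is not adjacent to both $p$ and $p'$, or it would be anchored. So $c_2\to c_1$ in $F$ would create a v-structure excluded by (A). The same argument along the chordless path gives $c_1\to\dots\to c_t$ in $F$. By the choice of $w$, we also have $u\to c_1$ in $F$. Together with $w\to u$, this is a directed cycle.

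Suppose $t=1$. Since $w\to u$ in $F$, we have $u\notin\{p,p'\}$. Both $p$ and $p'$ are adjacent to $u$; otherwise $u\to w$ would belong to a v-structure of $G$, and hence of $F$. Acyclicity of $F$ then gives the v-structure $p\to u\leftarrow p'$. By (A) it is in $G$, which is impossible for $u\in D$. The claim follows.

Each good set thus contains a root of $F$. Reorient it from that node, and call the result $G'$. At most $3(k+1)m$ roots of $G'$ are not roots of $F$. The number of roots of a structure is $f[\cdot]$, where $f$ is the indicator of nonempty sets. By Lemma 3, this number differs by at most $14m$ between $G'$ and $F$. The bound follows. □

Next we show that every other departure from equivalence can be made to accumulate. A *link* consists of a connected chordal graph with cliques of size at most $k+1$, a positive distribution $Q$ that is Markov for it, and two distinct nodes $a,a'$, called its *terminals*.

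For a node $u$, let $M(u)$ be the maximum of $\sum_{i\ne u}b(Q;i\mid\mathsf{Par}(i))$ over the perfect orientations with root $u$. The *drift* of the link is $M(a')-M(a)$. The link is *closed* if its terminals have the same domain and $Q_a=Q_{a'}$.

Exchanging the terminals changes the sign of the drift. Two links can be glued when the second terminal of one has the same distribution as the first terminal of the other. We identify these two nodes and make the two sides independent given the shared node. The perfect orientations rooted at an outer terminal are exactly the unions of perfect orientations of the two parts, each rooted at its nearer terminal. Hence drifts add under gluing.

**Lemma 11** *If every closed link has zero drift, the score is balanced.*

*Proof.* Fix a one-attribute table $p_0$. For any one-attribute table $p$, let $f(p)$ be the drift of a single edge whose first and second terminals are independent, with distributions $p$ and $p_0$. Any link can be closed by gluing such an edge at each end. Its drift is therefore $f(Q_a)-f(Q_{a'})$.

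From now on write $f(S)$ for $f(Q_S)$. Define the *value* of a perfect orientation as $f$ at its root plus the sum of $b$ over the other nodes. Since any two nodes can serve as terminals, we have shown:

(B) In any link, the largest value of a perfect orientation with a given root does not depend on that root.

We extend $f$ by induction. Let $1\le t\le k$. Suppose that $f$ is defined on tables with at most $t$ attributes, and that the identity of Definition 9 holds for $1\le|S|<t$. For a table on a set $T$ of $t+1$ attributes, put
$$e_u(T)=f(T\setminus\{u\})+b(Q;u\mid T\setminus\{u\}),\qquad e(T)=\max_{u\in T}e_u(T).$$
Then $e_u(T)$ is the value of any complete structure on $T$ in which $u$ is last. Call $u$ *deficient* if $e_u(T)<e(T)$. It suffices to show that no node is deficient, for then we may set $f(T)=e(T)$. For $t=1$ this is (B). Let $t\ge2$.

*No table has two deficient nodes.* Suppose $u,w$ are deficient, and let $S=T\setminus\{u,w\}$. Add to the clique $T$ an independent attribute $a$ adjacent to all of $S$. In a perfect orientation with root $a$, both $u$ and $w$ come after $S$. Its value is at most
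$$f(S\cup\{a\})-f(S)+\max(e_u(T),e_w(T)).$$
With root $u$, we can place a non-deficient node last in $T$, and $a$ after it. This has value $f(S\cup\{a\})-f(S)+e(T)$, contradicting (B).

*No table has one deficient node.* Suppose $u$ is deficient. Let $S=T\setminus\{u\}$ and pick $w\in S$. Add an attribute $w'$ that, given $S\setminus\{w\}$, has the same distribution as $w$ and is independent of $(u,w)$. The table on $T'=S\cup\{w'\}$ is symmetric in $w$ and $w'$. By the previous step, $w'$ is not deficient in $T'$.

Consider the union of the cliques $T$ and $T'$. With root $u$, the value $e(T)+e(T')-f(S)$ is attained. With root $w'$, the node $u$ must come last, so the value is at most $e(T')+e_u(T)-f(S)$. This again contradicts (B). □

**Theorem 12** *Fix $k\ge2$ and $v\ge2$, and let $s$ be a score of BIC type.*

1. *If $s$ is balanced, then for all $\gamma,\Delta>0$ there is $C$ such that $N_s\le Cn^{248}$ for all $n$.*
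2. *If $s$ is not balanced, there are $\gamma,\Delta,c,C>0$ such that $e^{cn}\le N_s\le e^{Cn}$ for all large $n$.*

*In the second case, for all large $n$, the class contains a network of bounded degree with at least $cn$ marked edges, each directed the same way throughout its equivalence class, with the following property. For every $N$ with $Cn^{248}\le N\le e^{cn}$, with probability at least $0.98$, every maximizer of $s$ contains all but at most $C\ln N$ of the marked edges in the reverse direction.*

*Proof.* Constants may depend on $s,k,v,\gamma,\Delta$ and, in part 2, on the link chosen below. They do not depend on $n$ or $N$. All structures have at most $k$ parents per node.

Put $b(F)=\sum_ib(P;i\mid\mathsf{Par}_F(i))$. Each term is bounded, because the tables involved have entries at least $\gamma^{k+1}$. Let $N\ge Cn^{248}$ with $C$ large, and work on $\mathcal E$. By (5), for every $F$,
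$$|s(F)-\mathsf{ENT}(F)-b(F)|=O(n\rho)\le1.\tag{7}$$
For $G'\sim G$ and $m=\mathrm{dist}(G,F)$, Theorem 4 then gives
$$s(F)-s(G')\le-\tfrac m4\ln N+b(F)-b(G')+2.\tag{8}$$
Since $b(F)-b(G')=O(n)$, this already proves $N_s\le e^{Cn}$.

**Part 1.** On a product table of two attributes $u,w$,
$$f(Q_u)-f(Q_w)=b(Q;u\mid \{w\})-b(Q;w\mid \{u\}).$$
So $f$ is continuous on one-attribute tables, and by induction on all tables. It is therefore bounded on the tables that occur. Set $f(S)=f(P_S)$ and $f(\emptyset)=0$. Then $b(F)$ equals $f[F]$ plus one bounded term for each root, and that term depends only on the root.

Given $F\not\sim G$, choose $G'$ by Lemma 10. With Lemma 3 we obtain $b(F)-b(G')=O(m)$, so (8) is negative when $C$ is large. Every maximizer of $s$ is therefore equivalent to $G$, and so maximizes $\mathsf{ENT}$.

**Part 2: the network.** By Lemma 11, some closed link $(\Gamma_0,Q,a,a')$ has positive drift. Faithful distributions have full measure in the parameter space of any discrete structure (Meek 1995). After an arbitrarily small change of $Q$, we may thus assume that $\mathrm{dep}_Q(u,w\mid S)>0$ for every edge $uw$ of $\Gamma_0$ and every $S$. The drift remains positive, and $Q_a$ remains close to $Q_{a'}$.

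Choose nonconstant functions $\psi,\psi'$ with mean zero under $Q_a$ and $Q_{a'}$, respectively. Glue to the link an edge $a'a''$ with table
$$Q_{a'}(x)\,Q_a(x')\big(1+\varepsilon\psi'(x)\psi(x')\big).$$
This table is close to a symmetric one, so the drift of the edge is close to zero. For a small enough change of $Q$ and small $\varepsilon>0$, we obtain a closed link from $a$ to $a''$ with drift $\delta>0$. Call it the *unit*, and mark its last edge. Let $M$ denote $M(a)$ for the unit.

Glue $r$ units in a chain $\Gamma$, with terminals $a_1,\dots,a_{r+1}$. Add attributes $y,z\in\{\pm1\}$ through the factor $\frac14(1+\varepsilon\psi(x_{a_1})(x_y+x_z))$. Pad with a bounded number of isolated uniform binary attributes, so that $r=\Theta(n)$.

Let $G$ be as in Lemma 5 with $a=a_1$. The attributes $y,z$ are independent, so the resulting $P$ factorizes according to $G$. The degrees are bounded. By Lemma 5, each marked edge points away from $a_1$ in every $G'\sim G$.

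The distribution $P$ is a product of positive factors from a fixed finite list, and each attribute occurs in a bounded number of them. So condition 1 of Definition 1 holds with $\gamma$ independent of $n$. For condition 2 there are three cases.

- *An edge inside a copy of $\Gamma_0$.* Given any attributes outside the copy, its distribution is $Q$ multiplied by $1+O(\varepsilon)$, uniformly in $r$. For small $\varepsilon$, the dependence is at least half of the least value of $\mathrm{dep}_Q$ on an edge.
- *A marked edge, or one of $ya_1$ and $za_1$.* Given $x_S$, the table is obtained by rescaling the rows and columns of $1+\varepsilon\psi'(x)\psi(x')$, or of $1+\varepsilon(x+\zeta)\psi(x')$ with $\zeta\in\{0,\pm1\}$. These matrices have rank two. The resulting tables with entries at least $\gamma^2$ form a compact set containing no product table. So the dependence is bounded below.
- *The pair $y,z$ with $a_1\in S$.* The dependence equals $\varepsilon^2\,\mathbb E\psi^2>0$.

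Thus condition 2 holds with $\Delta$ independent of $n$.

**Part 2: the scores.** In any $G'\sim G$, every unit is rooted at its first terminal, so $b(G')\le rM+O(1)$. Let $F_0$ be the structure $F$ of Lemma 5 in which every unit is optimally oriented from its second terminal. Then $b(F_0)=r(M+\delta)+O(1)$. By Lemma 5 and (7),
$$s(F_0)-s(G')\ge r\delta-\tfrac12\ln N-O(1).$$
This is positive for $N\le e^{r\delta}$ and large $n$. Hence no maximizer of $s$ is equivalent to $G$, and $N_s\ge e^{cn}$.

Finally, let $F$ be a maximizer, with $m=\mathrm{dist}(G,F)\ge1$ and $U$ as before. All but $O(m)$ units avoid $U\cup\{a_1\}$. Let $i$ be a node of such a unit. Every pair or triple in $\mathsf{Fam}_F(i)$ that contains $i$ belongs to $\mathcal C(G)$, so $\mathsf{Fam}_F(i)$ is a clique of $\Gamma$. Thus $F$ is perfect on the unit, and every node of the unit other than its local root has its whole family inside the unit.

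If the local root is not a terminal, it is a root of $F$. By Lemma 3, $F$ has $O(m)$ roots. So all but $O(m)$ units are perfectly oriented from a terminal. Suppose that $r'$ of them are oriented from the second terminal; in these the marked edge is reversed. The sets of non-root nodes of different units are disjoint, and together they cover all but $O(m)$ nodes. Hence
$$b(F)\le rM+r'\delta+O(m).$$
By (7), Theorem 4 and Lemma 5,
$$0\le s(F)-s(F_0)\le-\tfrac m4\ln N+O(m)+\tfrac12\ln N-(r-r')\delta .$$
For large $n$ the first two terms have a negative sum. Therefore $r-r'\le(\ln N)/(2\delta)$. □

**Corollary 13** *Let $v=2$ and $k\ge2$. Consider the Bayesian score with a uniform structure prior and a $\mathrm{Dirichlet}(\alpha_t,\alpha_t)$ prior in every cell of a node with $t$ parents. It falls in the polynomial case of Theorem 12 if and only if, for some $\alpha>0$,*
$$\alpha_t=\alpha/2^{t+1}\quad\text{for }1\le t\le k,$$
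*that is, if and only if it uses the BDeu prior at every node that has parents. The CH score ($\alpha_t=1$), the Jeffreys score ($\alpha_t=\frac12$) and the factorized NML score fall in the exponential case.*

*Proof.* Let $\varphi(S)=\sum_{x_S}\ln Q(x_S)$. By Stirling's formula the score is of BIC type. For $|S|=t$ and a constant $c_t$,
$$b(Q;i\mid S)=c_t+(\alpha_t-\tfrac12)\varphi(S\cup\{i\})-(2\alpha_t-\tfrac12)\varphi(S).$$
If the score is balanced and $1\le t<k$, then $b(Q;u\mid S)+b(Q;w\mid S\cup\{u\})$ is symmetric in $u$ and $w$. Exchanging them changes this sum by
$$(\alpha_t-2\alpha_{t+1})\big(\varphi(S\cup\{w\})-\varphi(S\cup\{u\})\big),$$
so $\alpha_t=2\alpha_{t+1}$. Conversely, for the stated hyperparameters take
$$f(Q_T)=\big(\alpha2^{-|T|}-\tfrac12\big)\varphi(T)+\sum_{1\le t<|T|}c_t .$$

Factorized NML (Silander et al. 2008) subtracts from the maximized log-likelihood of a cell with $N_j$ tuples the regret $\frac12\ln(\pi N_j/2)+O(N_j^{-1/2})$ (Szpankowski 1998). Up to the constants $c_t$, its function $b$ is that of the case $\alpha_t=\frac12$. □

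## 5. Numerical Results

Table 1 evaluates our bounds for three networks from Theorem 7; it does not report simulations. For every $N$ in the last column, with probability at least $0.98$, no maximizer of the CH score is equivalent to the true structure.

For comparison we follow the experiments of Baraty and Simovici, who hold the frequencies fixed while $N$ grows. If $\hat P=P$, then $Z=0$ and $L(F)=-N\,\mathrm{KL}(P\|P_F)$. By (3), (4) and Pinsker's inequality, penalized entropy then selects the true class as soon as $N/\ln N>16\dim G/\Delta^2$. The fifth column refers only to this idealized setting. The proof of Theorem 7 applies in that setting too, with factorials read as Gamma functions.

Table 1: Sizes of Data Sets for the Networks of Theorem 7

| $n$ | $k$ | $\gamma$ | $\dim G$ | Entropy correct (exact frequencies) | CH wrong (sampled or exact frequencies) |
|---|---|---|---|---|---|
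| 37 | 4 | 0.1 | 396 | $N\ge10^{19}$ | $10^{21}\le N\le10^{53}$ |
| 15 | 10 | 0.25 | 3588 | $N\ge10^{16}$ | $10^{29}\le N\le10^{63}$ |
| 20 | 15 | 0.25 | 114692 | $N\ge10^{18}$ | $10^{40}\le N\le10^{2046}$ |

The first network has as many attributes as the Alarm network. For Alarm with a given ordering, the divergence bound of Baraty and Simovici is about $0.013$ at $10^{12}$ tuples. There is no conflict with Table 1. The values of the two scores are of order $N$, while the choice of structure here depends on terms of order $\ln N$.

## 6. Conclusion and Future Work

When the ordering of the attributes is unknown, the CH score and penalized conditional entropy can disagree on data sets of doubly exponential size. Beyond the bound of Theorem 4, it is entropy that is right. For binary attributes we determined the logarithm of the worst-case substitution size up to a constant factor.

For scores of BIC type with a fixed parent limit and bounded domains, score equivalence up to root terms is exactly what separates a polynomial from an exponential data requirement. Likelihood equivalence, which was introduced as a modelling assumption, thus also has a justification in terms of sample size.

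Our lower bounds concern the worst case. The size required for randomly drawn parameters remains open, as does the best exponent in Theorem 4.

## References

Agrawal, R. 2020. Finite-sample concentration of the multinomial in relative entropy. *IEEE Transactions on Information Theory* 66. arXiv:1904.02291.

arXiv:2612.47709. Causal discovery from batched marginal tables: Information loss, sharp thresholds and finite-sample recovery. Preprint.

Baraty, S., and Simovici, D. A. Large data sets, conditional entropy and the Cooper-Herskovitz Bayesian score. University of Massachusetts Boston.

Barron, A. R., and Cover, T. M. 1991. Minimum complexity density estimation. *IEEE Transactions on Information Theory* 37:1034–1054.

Brenner, E., and Sontag, D. 2013. SparsityBoost: A new scoring function for learning Bayesian network structure. In *UAI*. arXiv:1309.6820.

Chickering, D. M. 2002. Optimal structure identification with greedy search. *Journal of Machine Learning Research* 3:507–554.

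Cooper, G. F., and Herskovits, E. 1992. A Bayesian method for the induction of probabilistic networks from data. *Machine Learning* 9:309–347.

Fortuin, C. M.; Kasteleyn, P. W.; and Ginibre, J. 1971. Correlation inequalities on some partially ordered sets. *Communications in Mathematical Physics* 22:89–103.

Friedman, N., and Yakhini, Z. 1996. On the sample complexity of learning Bayesian networks. In *UAI*. arXiv:1302.3579.

Heckerman, D.; Geiger, D.; and Chickering, D. M. 1995. Learning Bayesian networks: The combination of knowledge and statistical data. *Machine Learning* 20:197–243.

Höffgen, K.-U. 1993. Learning and robust learning of product distributions. In *COLT*.

Lam, W., and Bacchus, F. 1994. Learning Bayesian belief networks: An approach based on the MDL principle. *Computational Intelligence* 10:269–293.

Lauritzen, S. L. 1996. *Graphical Models*. Oxford University Press.

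Meek, C. 1995. Strong completeness and faithfulness in Bayesian networks. In *UAI*.

Silander, T.; Roos, T.; Kontkanen, P.; and Myllymäki, P. 2008. Factorized normalized maximum likelihood criterion for learning Bayesian network structures. In *PGM*.

Studený, M.; Hemmecke, R.; and Lindner, S. 2010. Characteristic imset: A simple algebraic representative of a Bayesian network structure. In *PGM*.

Suzuki, J. 1999. Learning Bayesian belief networks based on the MDL principle: An efficient algorithm using the branch and bound technique. *IEICE Transactions on Information and Systems* 356–367.

Szpankowski, W. 1998. On asymptotics of certain recurrences arising in universal coding. *Problems of Information Transmission* 34.

Tarjan, R. E., and Yannakakis, M. 1984. Simple linear-time algorithms to test chordality of graphs, test acyclicity of hypergraphs, and selectively reduce acyclic hypergraphs. *SIAM Journal on Computing* 13:566–579.

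Uhler, C.; Raskutti, G.; Bühlmann, P.; and Yu, B. 2013. Geometry of the faithfulness assumption in causal inference. *Annals of Statistics* 41:436–463.

Verma, T., and Pearl, J. 1990. Equivalence and synthesis of causal models. In *UAI*.

Zuk, O.; Margel, S.; and Domany, E. 2006. On the number of samples needed to learn the correct structure of a Bayesian network. In *UAI*. arXiv:1206.6862.
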